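# GENERIC CONVERGENCE ORDERS OF PIECEWISE POLYNOMIAL CONTROLS UNDER CURVED CONTROL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is gained by raising the degree $\ell$ of a discontinuous control discretization, when the controls live on an $n$-dimensional set and must take all their values in a convex set $\mathcal C\subset\mathbb R^m$, $m\ge2$. We work near a point where the adjoint state is smooth, the constraint is strictly active on a smooth, positively curved part of $\partial\mathcal C$, and the Taylor coefficients of the optimal control avoid a closed null set. There the local error of the control discretization has the order

$$\Big(\frac{m}{m-1+2^n}\Big)^{1/n}\ell+O\big(\sqrt{\ell\log\ell}\big),$$

although admissible polynomials approximate the control with order $\ell+1$. For $n=1$ the order is exactly $\lfloor m\ell/(m+1)\rfloor+1$. We also determine it exactly for $n=2$, except that for $m=2$ and an explicit set of degrees $\ell\ge9$ a gap of one order remains. The resulting lower bound for the total error holds on all bisection grids, so adaptive refinement cannot recover the loss.

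*Mathematics Subject Classification.* 65N30, 65N15, 49M25, 41A21.

*Key words and phrases.* Optimal control, control constraints, higher order finite elements, order reduction, adaptive finite elements, Hermite–Padé approximation.

## 1. Introduction

Kohls, Kreuzer, Rösch, and Siebert [11] prove convergence of adaptive finite elements for control constrained problems in remarkable generality. The constraint is given by any closed convex set $\mathcal C\subset\mathbb R^m$. The discrete controls are discontinuous polynomials of any degree $\ell$, and they satisfy the constraint at every point. Their theorem gives no rates. We ask which order a given degree delivers, in particular when $\mathcal C$ is a ball, so that the magnitude of a force is bounded.

Classical results give order $1$ for piecewise constant controls [4] and, under box constraints and structural assumptions, order $3/2$ for piecewise linear ones [12]. In the latter case the limitation comes from the kinks of the control. For a smooth control, Falk's lemma [5] with a standard approximant yields the order $(\ell+1)/2$, while the best approximation has order $\ell+1$.

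Quasi-best approximation is known for the variational discretization of Hinze [8], see [7], and for variational inequalities whose exact multiplier vanishes [10]. Imposing the constraint only at Lagrange nodes may destroy convergence [13]. We know of no published result that locates the true order between $(\ell+1)/2$ and $\ell+1$ for curved constraints.

We show that, for generic smooth data near a strictly active point, the order grows like a fixed fraction of $\ell$. This fraction lies strictly between $1/2$ and $1$ and depends on both dimensions. For a disc it is $2/3$ if the control acts on a line and $\sqrt{2/5}$ if it acts on a plane domain.

The reason is that errors normal to $\partial\mathcal C$ enter the objective linearly, and tangential ones quadratically. The discrete optimum therefore spends its tangential coefficients of degree between $r$ and $\ell$ on following $\partial\mathcal C$ up to order about $2r$. Counting unknowns and equations suggests $(m-1)(\ell^n-r^n)\approx(2r)^n-\ell^n$. We turn this count into upper and lower bounds for the error.

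Trading tangential freedom for normal accuracy is the idea of geometric Hermite interpolation [1]. For $m=2$, our linear systems involve submatrices of the Padé matrices of Conca, Naldi, Ottaviani, and Sturmfels [3]. These authors show that parameter counts for such matrices can fail in three variables, and they conjecture that this does not happen in two. We prove all rank statements that we need.

The results are stated in Section 2. Section 3 reduces the error to a problem on one element, and Section 4 relates that problem to linear systems for Taylor coefficients. Section 5 analyzes these systems and completes the proofs. Examples follow in Section 6.

## 2. Statement of the Main Result

We use the setting of [11]:

$$\min_{(u,y)\in\mathbb U^{\rm ad}\times\mathbb Y}\ \psi(y)+\frac\alpha2\|u\|_{\mathbb U}^2\qquad\text{subject to}\qquad\mathcal B[y,v]=\langle f+u,v\rangle\quad\forall v\in\mathbb Y.\tag{2.1}$$

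Here $\alpha>0$, $\mathbb Y$ is a Hilbert space of functions on a polyhedral domain $\Omega\subset\mathbb R^d$, and $f\in\mathbb Y^*$. The functional $\psi$ is continuous, convex, and quadratic, and the bilinear form $\mathcal B$ is continuous and inf-sup stable.

Let $\mathbb G$ be the class of conforming bisection refinements of an initial triangulation $\mathcal G_0$. The control region $\Gamma$ is a union of elements or of boundary sides of $\mathcal G_0$, and $n\ge1$ denotes its dimension. We set

$$\mathbb U=L^2(\Gamma;\mathbb R^m),\qquad\mathbb U^{\rm ad}=\{u\in\mathbb U:u\in\mathcal C\text{ a.e.}\},$$

with $\mathcal C$ closed and convex. A bounded restriction or trace map $\mathbb Y\to\mathbb U$ is suppressed in the notation.

For $\mathcal G\in\mathbb G$, let $\mathbb Y(\mathcal G)\subset\mathbb Y$ be a finite element space on which $\mathcal B$ is inf-sup stable, uniformly in $\mathcal G$. With the induced grid $\mathcal G^\Gamma$ on $\Gamma$ and a degree $\ell\ge1$, let

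$$\mathbb U^{\rm ad}(\mathcal G)=\{U\in\mathbb U^{\rm ad}:U|_E\in\mathbb P_\ell^m\ \text{ for all }E\in\mathcal G^\Gamma\}.$$

The discrete problem is (2.1) with $\mathbb U^{\rm ad}(\mathcal G)$ and $\mathbb Y(\mathcal G)$. We write $(\hat u,\hat y,\hat p)$ and $(\hat U_{\mathcal G},\hat Y_{\mathcal G},\hat P_{\mathcal G})$ for the exact and the discrete control, state, and adjoint state. Then

$$\hat u=\Pi(\hat p),\qquad\hat U_{\mathcal G}=\Pi_{\mathcal G}(\hat P_{\mathcal G}),$$

where $\Pi(p)$ and $\Pi_{\mathcal G}(p)$ are the best approximations of $-p/\alpha$ in $\mathbb U^{\rm ad}$ and $\mathbb U^{\rm ad}(\mathcal G)$. The operator $\Pi_{\mathcal G}$ acts on each element separately. Its local version $\Pi_E$ is defined for any simplex $E\subset\Gamma$.

**Assumption 2.1** (Curved active constraint). Let $m\ge2$ and write $v=(v_0,v')\in\mathbb R\times\mathbb R^{m-1}$ in suitable orthonormal coordinates.

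1. There are an open convex set $\mathcal O\subset\mathbb R^{m-1}$ and $\varphi\in C^\infty(\mathcal O)$ with positive definite Hessian such that, near $\Sigma=\{(-\varphi(w),w):w\in\mathcal O\}$, the set $\mathcal C$ is given by $\Phi(v):=v_0+\varphi(v')\le0$.
2. A point $x_0\in\Gamma$ has a neighborhood in $\Gamma$ that is a flat $n$-dimensional ball on which $\hat p$ is $C^\infty$. Moreover, $\hat u(x_0)\in\Sigma$ and $\alpha\hat u(x_0)+\hat p(x_0)\ne0$.

By the inverse function theorem, we have near $x_0$

$$\hat u=(-\varphi(w),w),\qquad-\hat p/\alpha=\hat u+\mu\nu,\qquad\nu=(1,g),\qquad g=\nabla\varphi(w),\tag{2.2}$$

with smooth functions $w$ and $\mu>0$. The *jet* at a point is the Taylor polynomial of $w$ of degree $2\ell$ at that point. It belongs to

$$\mathbb J=\{\xi\in\mathbb P_{2\ell}^{m-1}:\xi(0)\in\mathcal O\}.$$

All simplices below have the shape regularity of the grids $\mathcal G^\Gamma$, and $h_E=\operatorname{diam}E$. Constants hidden in $\lesssim$ and $\simeq$ may depend on the data, $\ell$, $x_0$, and the shape regularity, but not on the grid or the simplex.

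**Theorem 2.2** (Main result). *There are integers*

$$\lfloor\ell/2\rfloor+1\le r_-\le r_+\le\ell,$$

*depending only on $n,m,\ell$, and an open set $\mathbb J_*\subset\mathbb J$ of full measure, depending only on $\varphi,n,\ell$, with the following property. If Assumption 2.1 holds and the jet at $x_0$ lies in $\mathbb J_*$, then $x_0$ has a neighborhood $\omega$ such that*

$$h_E^{r_+}|E|^{1/2}\lesssim\|\Pi_E(\hat p)-\Pi(\hat p)\|_{L^2(E)}\lesssim h_E^{r_-}|E|^{1/2}\qquad\text{for all simplices }E\subset\omega.\tag{2.3}$$

*The exponents satisfy the following.*

*(a) For fixed $n,m$ and $\ell\to\infty$,*

$$r_\pm=\kappa\ell+O\big(\sqrt{\ell\log\ell}\big),\qquad\kappa=\Big(\frac{m}{m-1+2^n}\Big)^{1/n}\in\big(\tfrac12,1\big).$$

*(b) If $n=1$, then $r_-=r_+=\lfloor m\ell/(m+1)\rfloor+1$.*

*(c) If $n=2$, let $r$ be the largest integer with*

$$(m+3)r^2+(m-3)r\le m(\ell+1)(\ell+2).$$

*Then $r_-=r_+=r$, unless $m=2$, $\ell>1$, and*

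$$5r^2+5r+2\le2(\ell+1)(\ell+2)<5r^2+7r+2.\tag{2.4}$$

*In that case, which first occurs for $\ell=9$, we have $r\le r_-\le r_+\le r+1$.*

*(d) If $n>(m-1)\lfloor(\ell-1)/2\rfloor$, then $r_-=r_+=\lfloor\ell/2\rfloor+1$.*

One such point $x_0$ limits every adaptive method, however the solution behaves elsewhere. Let $\mathbb W=\mathbb U\times\mathbb Y\times\mathbb Y$.

**Theorem 2.3** (Barrier for adaptivity). *If Assumption 2.1 holds and the jet at $x_0$ lies in $\mathbb J_*$, then*

$$\|(\hat U_{\mathcal G},\hat Y_{\mathcal G},\hat P_{\mathcal G})-(\hat u,\hat y,\hat p)\|_{\mathbb W}\gtrsim(\#\mathcal G^\Gamma)^{-r_+/n}\qquad\text{for all }\mathcal G\in\mathbb G.$$

Section 6 gives smooth problems for which uniform refinement attains the rate $r_-/n$. Hence Theorem 2.3 is sharp whenever $r_-=r_+$. The upper bound in (2.3) is local, and we make no claim about elements at the free boundary or at points with exceptional jets.

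## 3. The Projection Error

**Reduction to the projection.** The following perturbation argument is standard; compare with [7] and [11, §3–4].

**Proposition 3.1** (Error equivalence). *For all $\mathcal G\in\mathbb G$,*

$$\|(\hat U_{\mathcal G},\hat Y_{\mathcal G},\hat P_{\mathcal G})-(\hat u,\hat y,\hat p)\|_{\mathbb W}\simeq\|\Pi_{\mathcal G}(\hat p)-\Pi(\hat p)\|_{\mathbb U}+\operatorname{dist}(\hat y,\mathbb Y(\mathcal G))+\operatorname{dist}(\hat p,\mathbb Y(\mathcal G)).$$

*Proof.* The bound $\gtrsim$ holds because $\Pi_{\mathcal G}$ is Lipschitz continuous on $\mathbb U$ with constant $1/\alpha$.

Conversely, let $U^*=\Pi_{\mathcal G}(\hat p)$, with discrete state $Y^*$ and discrete adjoint state $P^*$. By stability and quasi-optimality of the Galerkin method, the right-hand side bounds the distance from $(U^*,Y^*,P^*)$ to the exact solution. Adding the variational inequalities for $U^*$ and $\hat U_{\mathcal G}$ gives

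$$\alpha\|\hat U_{\mathcal G}-U^*\|_{\mathbb U}^2\le\langle\hat P_{\mathcal G}-P^*,U^*-\hat U_{\mathcal G}\rangle+\langle P^*-\hat p,U^*-\hat U_{\mathcal G}\rangle.$$

The first term equals $\langle\psi'(\hat Y_{\mathcal G})-\psi'(Y^*),Y^*-\hat Y_{\mathcal G}\rangle\le0$. Hence $\|\hat U_{\mathcal G}-U^*\|_{\mathbb U}\lesssim\|P^*-\hat p\|_{\mathbb Y}$, and stability bounds the other two components. □

**Optimality on one element.** From now on Assumption 2.1 holds. Let $\omega$ be a small ball around $x_0$, which we shrink finitely often. For a simplex $E\subset\omega$ we abbreviate

$$h=h_E,\qquad z=-\hat p/\alpha,\qquad u=\hat u,\qquad U=\Pi_E(\hat p),\qquad e=U-u.$$

The scalar product $(\cdot,\cdot)$ and the norms $\|\cdot\|_q$ refer to the normalized measure $dx/|E|$ on $E$. We use coordinates $t\in\mathbb R^n$ centered at a point of $E$. For polynomials $q=\sum q_\gamma t^\gamma$ of bounded degree, shape regularity gives

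$$\|q\|_1\simeq\|q\|_2\simeq\|q\|_\infty\simeq\Big(\sum_\gamma|q_\gamma|^2h^{2|\gamma|}\Big)^{1/2}.\tag{3.1}$$

In the next lemma the comparison polynomial $V$ need not be admissible.

**Lemma 3.2** (Local optimality). *For all $V\in\mathbb P_\ell^m$,*

$$\|e\|_2^2+\|\nu\cdot e\|_1\lesssim\|e\|_\infty\|V-u\|_\infty+\|\nu\cdot(V-u)\|_\infty.\tag{3.2}$$

*Moreover, there is a bilinear form $\mathcal A$ on $C(E;\mathbb R^m)$ with $\mathcal A[v,v]\ge\|v\|_2^2$ and $|\mathcal A[v,\tilde v]|\lesssim\|v\|_\infty\|\tilde v\|_\infty$, such that*

$$|\mathcal A[e,W]|\lesssim\|\nu\cdot W\|_\infty\qquad\forall W\in\mathbb P_\ell^m.\tag{3.3}$$

*Proof.* The best admissible approximation of the constant $z(x_0)$ is the constant $u(x_0)$. Projections are nonexpansive, so (3.1) yields $\|U-u(x_0)\|_\infty\lesssim\operatorname{diam}\omega$. Thus $U$ and $u$ take values in a small ball in which $\mathcal C$ is described by $\Phi\le0$.

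Let $Z=\{x\in E:\Phi(U(x))=0\}$ and $\iota=(1,0,\dots,0)$, so that $\nabla\Phi\cdot\iota=1$. If $W\in\mathbb P_\ell^m$ satisfies $\nabla\Phi(U)\cdot W<0$ on $Z$, then $U+\tau W$ is admissible for small $\tau>0$, and hence $(U-z,W)\ge0$. Replacing $W$ by $W-\varepsilon\iota$ extends this to the case $\nabla\Phi(U)\cdot W\le0$ on $Z$.

The functionals $W\mapsto\nabla\Phi(U(x))\cdot W(x)$, $x\in Z$, form a compact set and equal $1$ at $\iota$. They therefore generate a closed convex cone. By separation there is a nonnegative measure $\lambda$ on $Z$ with

$$(e,W)-(\mu\nu,W)+\int\nabla\Phi(U)\cdot W\,d\lambda=0\qquad\forall W\in\mathbb P_\ell^m.\tag{3.4}$$

The choice $W=\iota$ shows $\lambda(Z)\lesssim1$.

We have $\nabla\Phi(U)=\nu+He$, where $H=\int_0^1D^2\Phi(u+se)\,ds$ is bounded and positive semidefinite. The form

$$\mathcal A[v,\tilde v]=(v,\tilde v)+\int Hv\cdot\tilde v\,d\lambda$$

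has the stated bounds, and (3.4) implies (3.3).

Finally, put $v=V-u$ and insert $W=U-V=e-v$ into (3.4):

$$\|e\|_2^2-(\mu\nu,e)+\int\nabla\Phi(U)\cdot e\,d\lambda=\mathcal A[e,v]-(\mu\nu,v)+\int\nu\cdot v\,d\lambda.$$

Convexity of $\Phi$ gives $\nu\cdot e\le\Phi(U)\le0$ on $E$ and $\nabla\Phi(U)\cdot e\ge0$ on $Z$. Since $\mu\simeq1$, this proves (3.2). □

## 4. Orders 1: Following the Boundary

**A linear system for the contact.** For a smooth function $F$ of $t$, let $[F]_j$ be its Taylor terms of degree $j$ at $t=0$. We use $[F]_{\le j}$ and $[F]_{<j}$ accordingly, and $[F]_{(\ell,c)}$ collects the degrees strictly between $\ell$ and $c$. Set

$$G=\varphi(w)+g\cdot([w]_{\le\ell}-w).$$

Every $V\in\mathbb P_\ell^m$ can be written as $V=(V_0,[w]_{\le\ell}+W)$ with $W\in\mathbb P_\ell^{m-1}$, and then

$$\nu\cdot(V-u)=V_0+G+g\cdot W.\tag{4.1}$$

A *pair* $(a,c)$ always consists of integers with $0\le a\le\ell+1\le c\le2\ell+1$. Let $\mathbb X_a\subset\mathbb P_\ell^{m-1}$ be the space of polynomials without terms of degree less than $a$. We consider the system

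$$W\in\mathbb X_a:\qquad M_{a,c}W:=[g\cdot W]_{(\ell,c)}=-[G]_{(\ell,c)}.\tag{4.2}$$

It depends only on the jet, and does so smoothly. Let $N_j=\binom{j+n-1}{n-1}$ be the number of monomials of degree $j$, and let $D_j=\sum_{i<j}N_i$. The number of unknowns minus the number of equations in (4.2) is

$$\Delta(a,c)=mD_{\ell+1}-(m-1)D_a-D_c.$$

We call $(a,c)$ *attainable* if (4.2) is solvable for almost every jet, and *obstructed* if it is unsolvable for almost every jet.

Since $\nabla\varphi$ is a diffeomorphism onto an open set, the coefficients of $[g]_{\le2\ell}$ are smooth coordinates on $\mathbb J$. A nonzero polynomial in these coordinates vanishes only on a relatively closed null set. In particular, if $M_{a,c}$ is surjective for one choice of these coefficients, it is so for almost every jet. We then say that it is *generically onto*, and the pair is attainable.

**Generic jets.** We also need the map

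$$T_h:\mathbb P_\ell^m\to\mathbb P_{2\ell},\qquad(T_hW)(t)=[\nu]_{\le\ell}(ht)\cdot W(t),$$

where both spaces carry the Euclidean norm of the coefficients. It represents multiplication by $[\nu]_{\le\ell}$ on the rescaled element.

**Lemma 4.1** (The set $\mathbb J_*$). *There is an open set $\mathbb J_*\subset\mathbb J$ of full measure such that the following holds, uniformly on its compact subsets.*

1. *For attainable pairs, (4.2) has a bounded solution.*
2. *For obstructed pairs, the distance from $[G]_{(\ell,c)}$ to the range of $M_{a,c}$ is $\gtrsim1$.*
3. *For small $h$, each singular value of $T_h$ vanishes or is comparable to a fixed integer power of $h$.*

*Proof.* The jets at which every $M_{a,c}$ has its largest rank form an open set of full measure. On this set the pseudoinverses are continuous, and so are the distances in (2). For an attainable pair the distance thus vanishes identically, and the pseudoinverse provides (1). For each obstructed pair we remove the relatively closed null set on which the distance vanishes.

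The product $\sigma_1\cdots\sigma_j$ of the $j$ largest singular values of $T_h$ is comparable to the largest modulus of a $j\times j$ minor. These minors are polynomials in $h$ and in the coefficients of $g$. If none of them is a nonzero polynomial, then $\sigma_j=0$. Otherwise, let $h^{k_j}$ be the lowest power occurring in any of them, and remove the zero set of one nonzero coefficient of this power. On the remaining set, $\sigma_1\cdots\sigma_j\simeq h^{k_j}$. Hence $\sigma_j\simeq h^{k_j-k_{j-1}}$, with $k_0=0$. □

From now on the jet at $x_0$ lies in $\mathbb J_*$. We choose $\omega$ so small that the same is true at all points of $\overline\omega$.

If $(a,c)$ is attainable, take a bounded solution $W$ of (4.2) and set $V_0=-[G+g\cdot W]_{\le\ell}$. By (4.1) and Taylor's theorem, the resulting $V\in\mathbb P_\ell^m$ satisfies

$$\|V-u\|_\infty\lesssim h^a,\qquad\|\nu\cdot(V-u)\|_\infty\lesssim h^c.\tag{4.3}$$

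Here the first component is estimated through $V_0-u_0=\nu\cdot(V-u)-g\cdot(V'-w)$.

**Bounds for the error.** For $c=2a-1$, inequality (3.2) only gives the order $a-\frac12$. The gap between the singular values supplies the missing half order.

**Proposition 4.2** (Upper bound). *Let $1\le a\le\ell$ and $c\ge2a-1$. If $(a,c)$ is attainable, then $\|e\|_2\lesssim h^a$.*

*Proof.* Take $V$ from (4.3) and write $e=R+v$ with $R=U-V$ and $v=V-u$. By (3.1), $\|e\|_\infty\lesssim\|e\|_2+h^a$. Hence (3.2) and Young's inequality give

$$\|e\|_2^2+\|\nu\cdot e\|_1\lesssim h^{2a-1}.$$

In particular $\|R\|_\infty\lesssim h^{a-1/2}$. Since $\|\nu-[\nu]_{\le\ell}\|_\infty\lesssim h^{\ell+1}$, we obtain $\|[\nu]_{\le\ell}\cdot R\|_1\lesssim h^{2a-1}$.

By Lemma 4.1(3), the singular values of $T_h$ fall into two groups: those $\gtrsim h^{a-1}$ and those $\lesssim h^a$. After rescaling, split $R=R_1+R_2$ along the corresponding right singular vectors. The images of the two parts are orthogonal, so (3.1) yields

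$$h^{a-1}\|R_1\|_\infty\lesssim\|[\nu]_{\le\ell}\cdot R\|_1\lesssim h^{2a-1},\qquad\|\nu\cdot R_2\|_\infty\lesssim h^a\|R_2\|_2.$$

Thus $\|R_1+v\|_\infty\lesssim h^a$, and (3.3) gives

$$\|R_2\|_2^2\le\mathcal A[e,R_2]-\mathcal A[R_1+v,R_2]\lesssim h^a\|R_2\|_2.$$

So all three parts of $e$ are $O(h^a)$. □

The lower bound expresses that a polynomial too close to $u$ cannot follow the boundary well enough to be optimal.

**Proposition 4.3** (Lower bound). *Let $0\le a'\le a\le\ell$ and $c\le a+a'+1$. If $(a',c)$ is attainable and $(a+1,c)$ is obstructed, then $\|e\|_2\gtrsim h^a$.*

*Proof.* Define $\delta$ by $\|e\|_\infty=\delta h^a$. We claim that $\delta+h\gtrsim1$.

Write $U=(U_0,[w]_{\le\ell}+W)$. Then $\|W\|_\infty\lesssim(\delta+h)h^a$, so by (3.1) all coefficients of $[W]_{\le a}$ are $O(\delta+h)$. Identity (4.1) gives, coefficientwise,

$$[\nu\cdot e]_{(\ell,c)}=[G]_{(\ell,c)}+M_{a+1,c}\big(W-[W]_{\le a}\big)+O(\delta+h).$$

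Suppose that $\delta+h$ is below a sufficiently small constant. By Lemma 4.1(2), some Taylor coefficient of $\nu\cdot e$ of degree at most $c-1$ then has modulus $\gtrsim1$.

The polynomial $q=[\nu]_{<c}\cdot(U-[u]_{<c})$ has this same coefficient. Since $U$ is bounded on $E$, we also have $\|q-\nu\cdot e\|_\infty\lesssim h^c$. We apply (3.1) to $q$, and then (3.2) with the polynomial $V$ that (4.3) provides for $(a',c)$:

$$h^{c-1}\lesssim\|q\|_1\lesssim\|\nu\cdot e\|_1+h^c\lesssim\delta h^{a+a'}+h^c\le(\delta+h)h^{c-1}.$$

This proves the claim. For small $\omega$ it follows that $\|e\|_\infty\gtrsim h^a$. The assertion now follows from $\|e\|_\infty\lesssim\|e\|_2+h^{\ell+1}$ and $a\le\ell$. □

The matrix and the right-hand side of (4.2) depend on the same jet. An excess of equations therefore does not by itself give an obstruction. It does so in the range that we need.

**Corollary 4.4** (Lower bound by counting). *Let $0\le a'\le a\le\ell$ and $\ell+1\le c\le a+a'+1$. If $M_{a',c}$ is generically onto and $\Delta(a+1,c)<0$, then $(a+1,c)$ is obstructed and $\|e\|_2\gtrsim h^a$.*

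*Proof.* Consider the smooth map $F(\tilde w)=[\varphi(\tilde w)]_{(\ell,c)}$ on $\{\tilde w\in\mathbb P_\ell^{m-1}:\tilde w(0)\in\mathcal O\}$. Its regular zeros form a possibly empty manifold of dimension

$$(m-1)D_{\ell+1}-(D_c-D_{\ell+1})=\dim\mathbb P_a^{m-1}+\Delta(a+1,c)<\dim\mathbb P_a^{m-1}.$$

Their truncations $[\tilde w]_{\le a}$ thus form a null set $\mathcal N\subset\mathbb P_a^{m-1}$.

Now take a jet for which $M_{a',c}$ is surjective and (4.2) has a solution $W\in\mathbb X_{a+1}$. Put $\tilde w=[w]_{\le\ell}+W$. Then $\tilde w-w=O(|t|^{a+1})$, and therefore

$$\varphi(\tilde w)=G+g\cdot W+O(|t|^{2a+2}).$$

Since $c\le2a+1$, we have $F(\tilde w)=0$.

The derivative of $F$ at $\tilde w$ is $X\mapsto[\nabla\varphi(\tilde w)\cdot X]_{(\ell,c)}$. On $\mathbb X_{a'}$ it coincides with $M_{a',c}$, because $\nabla\varphi(\tilde w)-g=O(|t|^{a+1})$ and $a+1+a'\ge c$. So $\tilde w$ is a regular zero, and $[w]_{\le a}\in\mathcal N$. Hence such jets form a null set, and Proposition 4.3 applies. □

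## 5. Orders 2: Counting Coefficients

**The first equations.** We begin with $c=\ell+2$. Put $k=\lceil\ell/2\rceil$ and $r_0=\ell+1-k=\lfloor\ell/2\rfloor+1$.

**Lemma 5.1** (Degree $\ell+1$). *The pair $(r_0,\ell+2)$ is attainable and $(\ell+1,\ell+2)$ is obstructed. If $n>(m-1)(k-1)$, then $(r_0+1,\ell+2)$ is obstructed as well.*

*Proof.* Let $I_j\subset\mathbb R[t]$ be the ideal generated by the components of $[w]_1,\dots,[w]_j$, with $I_0=0$, and let $A=D^2\varphi(w(0))$. We have $[g]_j\equiv A[w]_j$ modulo $I_{j-1}$. By induction, the components of $[g]_1,\dots,[g]_j$ also generate $I_j$. Hence the range of $M_{a,\ell+2}$ consists of the forms of degree $\ell+1$ in $I_{\ell+1-a}$.

The form

$$[G]_{\ell+1}=[\varphi(w)]_{\ell+1}-g(0)\cdot[w]_{\ell+1}$$

is a linear combination of products of at least two components of the $[w]_j$, $j\ge1$. Each product has a factor of degree at most $k$. Thus $[G]_{\ell+1}\in I_k$, which is the first claim.

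Fix $[w]_{<k}$ and $\zeta\in\mathbb C^n\setminus\{0\}$. Then $[G]_{\ell+1}(\zeta)$ is a polynomial in the remaining coefficients of $w$. It contains a positive multiple of $[w]_k(\zeta)^TA\,[w]_{\ell+1-k}(\zeta)$, and no other term involves the same monomials. It is therefore nonzero for almost all values of these coefficients. By Fubini's theorem, this gives the second claim.

If $(m-1)(k-1)<n$, we may choose $\zeta$ as a common zero of the generators of $I_{k-1}$. Then $[G]_{\ell+1}\notin I_{k-1}$ for almost every jet. □

**Ranks by elimination.** Index the rows of $M_{a,c}$ by multi-indices $\gamma$ with $\ell<|\gamma|<c$. Index the columns by $(\beta,s)$ with $a\le|\beta|\le\ell$ and $1\le s\le m-1$. The entry is the Taylor coefficient $g^s_{\gamma-\beta}$ if $\beta\le\gamma$ componentwise, and zero otherwise. We regard these coefficients as variables. Each occurs at most once in every row and every column.

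To *eliminate* a variable from a submatrix means to pair the row and the column of each of its occurrences, and to delete all of them. Suppose that there are $p$ occurrences and that the remaining matrix has a nonzero minor containing all its rows. Adding the deleted rows and columns gives a minor in which the $p$-th power of the variable has the former minor as its coefficient, up to sign. By induction,

$$\text{if successive eliminations delete all rows, then }M_{a,c}\text{ is generically onto.}\tag{5.1}$$

Certifying a rank by a matching that cannot cancel is an idea found, for instance, in [6].

**Lemma 5.2** (One and two variables). *If $n\le2$ and $\Delta(a,c)\ge0$, then $M_{a,c}$ is generically onto.*

*Proof.* Group the rows into blocks of equal degree $i$, ordered by decreasing $i$. Group the columns into blocks $(j,s)$ of degree $j$, ordered by increasing $j$. Number the monomials of degree $j$ by $0,\dots,N_j-1$, using the exponent of $t_2$ if $n=2$. Between the blocks $i$ and $(j,s)$ there is one variable for each shift $\sigma\in\{0,\dots,N_i-N_j\}$, and it joins column $q$ to row $q+\sigma$.

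We maintain the following invariant. Of the first remaining row block, the rows $0,\dots,P-1$ are left. Of the first remaining column block, the columns $N_j-Q,\dots,N_j-1$ are left. At least one of these two blocks is complete, and so are all later blocks. By the ordering of the degrees, the variables between the two first blocks occur nowhere else in the remaining matrix.

If $P\ge N_j$, eliminate the shift $P-N_j$. This deletes the whole column block and the rows $P-Q,\dots,P-1$.

If $P<N_j$, then the row block is incomplete, because $N_j\le N_i$. So the column block is complete. Eliminating the shift $0$ deletes the whole row block and the columns $0,\dots,P-1$.

Both steps preserve the invariant and delete equally many rows and columns. Since $\Delta(a,c)\ge0$, all rows are eventually deleted. □

In more variables we need a surplus of columns, but only one of lower order. The pairing below follows the first come, first served rule from queueing theory [2], and the final estimate is the exponential moment argument of Hoeffding [9].

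**Lemma 5.3** (Any number of variables). *Let $K=(m-1)N_c$. If $\Delta(a,c)>K\sqrt{2c\log D_c}$, then $M_{a,c}$ is generically onto.*

*Proof.* Eliminate all variables $g^s_\delta$ in an order of nonincreasing $|\delta|$. The *gap* of a resulting pair is the degree of its row minus the degree of its column. Whenever $\beta\le\gamma$, the row $\gamma$ or the column $(\beta,s)$ belongs to a pair of gap at least $|\gamma|-|\beta|$. Indeed, if both are still present when $g^s_{\gamma-\beta}$ is eliminated, then they are paired with each other.

We use the classical shadow inequality. Let $S$ be a set of multi-indices of degree $i$, and let $S'$ consist of those of degree $i-1$ that lie below a member of $S$. Give the step that lowers the $p$-th entry of $\gamma$ the weight $\gamma_p$. Double counting yields $i\,\#S\le(i+n-1)\,\#S'$, that is, $\#S'/N_{i-1}\ge\#S/N_i$. By iteration, at least $(N_j/N_i)\,\#S$ multi-indices of degree $j<i$ lie below members of $S$.

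For $\ell<i\le c$ and $a\le j\le\ell+1$, let $Q(i,j)$ be the number of rows of degree at least $i$ that are not paired with a column of degree less than $j$. By (5.1), it suffices to show $Q(\ell+1,\ell+1)=0$.

For $i<c$ and $j\le\ell$, let $S$ be the set of rows of degree $i$ that are not paired with a column of degree at most $j$. Then

$$\#S=Q(i,j+1)-Q(i+1,j+1).$$

No row of $S$ lies in a pair of gap at least $i-j$. Hence every column of degree $j$ below a member of $S$ is paired with a row of degree at least $i$. With $C_j=(m-1)N_j$, the shadow inequality gives

$$Q(i,j)-Q(i,j+1)\ge\frac{C_j}{N_i}\,\#S,$$

or equivalently

$$Q(i,j+1)\le\frac{N_i\,Q(i,j)+C_j\,Q(i+1,j+1)}{N_i+C_j}.\tag{5.2}$$

Let $X(i,j)=D_c-D_i-(m-1)(D_j-D_a)$. Then

$$X(i,j)=X(i,j+1)+C_j,\qquad X(i+1,j+1)=X(i,j+1)-N_i.$$

These two increments lie in $[-K,K]$ and have mean zero for the weights in (5.2). For $\theta>0$, convexity therefore gives

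$$\frac{N_i\exp(\theta C_j)+C_j\exp(-\theta N_i)}{N_i+C_j}\le\cosh(\theta K)\le\exp\big(\tfrac12\theta^2K^2\big).$$

We conclude that

$$Q(i,j)\le D_c\exp\Big(\theta X(i,j)+\tfrac12\theta^2K^2(c-i+j-a)\Big).$$

Indeed, this holds for $i=c$, where $Q=0$, and for $j=a$, where $X\ge0$. The other cases follow from (5.2) by induction on $c-i+j-a$.

Finally, $X(\ell+1,\ell+1)=-\Delta(a,c)$. Choosing $\theta=\Delta(a,c)/(cK^2)$, we arrive at

$$Q(\ell+1,\ell+1)\le D_c\exp\Big(-\frac{\Delta(a,c)^2}{2cK^2}\Big)<1.\qquad\square$$

**Proofs of the main results.**

*Proof of Theorem 2.2.* The norm in (2.3) is $|E|^{1/2}\|e\|_2$. We let $r_-$ be the largest exponent for which an upper bound is obtained below, and $r_+$ the smallest for which a lower bound is obtained. Both depend only on $n,m,\ell$. Since every jet is realized by a function $z=u+\nu$, the two bounds force $r_-\le r_+$.

*General bounds and (d).* We use Lemma 5.1 with $c=\ell+2$. Proposition 4.2 gives $r_-\ge r_0$, and Proposition 4.3 with $(a,a')=(\ell,r_0)$ gives $r_+\le\ell$. Since $k-1=\lfloor(\ell-1)/2\rfloor$, the hypothesis of (d) allows $a=a'=r_0$, and then $r_+\le r_0$.

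*Parts (b) and (c).* Let $n\le2$ and let $r$ be the largest integer with $\Delta(r,2r-1)\ge0$. Inserting $D_j=j$ or $D_j=j(j+1)/2$ shows that $r$ is the number in the statement. We have $1\le r\le\ell$. Lemma 5.2 and Proposition 4.2, applied to the pair $(r,\max\{2r-1,\ell+1\})$, give $r_-\ge r$.

For the lower bound, let $c$ be the least integer with $\Delta(r+1,c)<0$. Then $\ell+2\le c\le2r+1$, and

$$\Delta(r,c)=\Delta(r+1,c-1)+(m-1)N_r-N_{c-1}\ge(m-1)N_r-N_{c-1}.$$

The right-hand side equals $m-2$ for $n=1$ and $(m-1)(r+1)-c$ for $n=2$. It is thus nonnegative unless $n=m=2$. Whenever $\Delta(r,c)\ge0$, Lemma 5.2 and Corollary 4.4 with $a=a'=r$ give $r_+\le r$.

Now let $n=m=2$. The same computation shows $\Delta(r-1,c)\ge2r+1-c\ge0$. If $c\le2r$, we apply Corollary 4.4 with $(a,a')=(r,r-1)$ and again obtain $r_+\le r$. The only remaining case is

$$\Delta(r+1,2r)\ge0>\Delta(r,2r+1),$$

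which is (2.4). If $r=\ell$, and in particular if $\ell=1$, we already know $r_+\le r$. Otherwise $(a,a')=(r+1,r-1)$ gives $r_+\le r+1$. Direct evaluation shows that (2.4) fails for $2\le\ell\le8$ and holds for $\ell=9$.

*Part (a).* In this step, constants depend only on $n$ and $m$. Put $a_0=\lfloor\kappa\ell\rfloor$ and $c=2a_0$. Since $D_j=j^n/n!+O(j^{n-1})$, the definition of $\kappa$ gives $\Delta(a_0,c)=O(\ell^{n-1})$. Moreover,

$$\Delta(a,c)-\Delta(a+1,c)=(m-1)N_a\simeq\ell^{n-1}\qquad\text{for }\ell/2\le a\le\ell,$$

while the threshold in Lemma 5.3 is $O(\ell^{n-1}\sqrt{\ell\log\ell})$.

Let $L=\lceil C\sqrt{\ell\log\ell}\,\rceil$ with $C$ sufficiently large, and set $a'=a_0-L$ and $a=a_0+L$. For large $\ell$ we have $\ell/2\le a'\le a\le\ell$ and $c\ge\ell+2$. Furthermore, $M_{a',c}$ is generically onto by Lemma 5.3, and $\Delta(a+1,c)<0$. Since $c=a+a'\ge2a'$, Proposition 4.2 and Corollary 4.4 yield

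$$a_0-L\le r_-\le r_+\le a_0+L.\qquad\square$$

*Proof of Theorem 2.3.* By Proposition 3.1, it suffices to bound $\|\Pi_{\mathcal G}(\hat p)-\hat u\|_{\mathbb U}$ from below. Let $\omega$ have radius $2\varrho$, and let $B$ be the concentric open ball of radius $\varrho$.

Suppose first that all elements of $\mathcal G^\Gamma$ meeting $B$ have diameter less than $\varrho$. They then lie in $\omega$, and (2.3) and Hölder's inequality give

$$\|\Pi_{\mathcal G}(\hat p)-\hat u\|_{\mathbb U}^2\gtrsim\sum_{E\cap B\ne\emptyset}|E|^{1+2r_+/n}\ge|B|^{1+2r_+/n}(\#\mathcal G^\Gamma)^{-2r_+/n}.$$

Otherwise, $\mathcal G^\Gamma$ contains an element $E$ of diameter at least $\varrho$ that meets $B$. Only finitely many such simplices occur in all grids together. On none of them is $\hat u$ a polynomial of degree at most $\ell$, since otherwise the error in (2.3) would vanish on small simplices in $E\cap B$. So in this case the error exceeds a positive constant. □

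## 6. Applications

### 6.1. Smooth problems attaining the rates

Let $\Omega$ be a Lipschitz polyhedron, and let $\mathcal B$ be the scalar product of $\mathbb Y=H^1(\Omega;\mathbb R^m)$. Let $\Gamma$ be $\Omega$ or a flat part of its boundary, with a relative interior point $x_0$. We discretize the states by Lagrange elements of degree at least $\ell+1$, and we let $\mathcal C$ satisfy Assumption 2.1(1).

Choose any $\xi\in\mathbb J_*$ and define, near the origin,

$$z^0=(-\varphi(\xi),\xi)+(1,\nabla\varphi(\xi)).$$

For small $\varepsilon>0$ put $\hat p(x)=-\alpha z^0(\varepsilon(x-x_0))$ on $\Gamma$. For boundary control, extend $\hat p$ constantly in the normal direction. With

$$\hat u=\Pi(\hat p),\qquad\hat y=0,\qquad f=-\hat u,\qquad\psi(y)=\tfrac12\|y\|_{L^2(\Omega)}^2+\mathcal B[y,\hat p],$$

the smooth triple $(\hat u,\hat y,\hat p)$ solves the optimality system of (2.1).

The local projections commute with dilations. Hence, for fixed small $\varepsilon$, estimate (2.3) holds on all of $\Gamma$. On quasi-uniform grids of small width $h\simeq(\#\mathcal G^\Gamma)^{-1/n}$, Proposition 3.1 bounds the total error between multiples of $h^{r_+}$ and $h^{r_-}$. The errors of both states are $\lesssim\|\hat U_{\mathcal G}-\hat u\|_{\mathbb U}+h^{\ell+1}$. Since $r_+\le\ell$, we also get

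$$h^{r_+}\lesssim\|\hat U_{\mathcal G}-\hat u\|_{\mathbb U}\lesssim h^{r_-}.$$

In contrast, the elementwise polynomials $[\hat u]_{\le\ell}-Ch^{\ell+1}\iota$ are admissible for a suitable $C$, and they approximate $\hat u$ with order $\ell+1$. The variational discretization also converges with order $\ell+1$, by the proof of Proposition 3.1 with $\Pi$ in place of $\Pi_{\mathcal G}$.

### 6.2. Forces of bounded magnitude

Let $\mathcal C$ be a Euclidean ball and $m=d$. At points satisfying Assumption 2.1 with a jet in $\mathbb J_*$, Theorem 2.2 gives the following exact orders. Blank entries are not determined by it.

| control | $(n,m)$ | $\ell=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\kappa$ |
|---|---|---|---|---|---|---|---|---|---|---|
| boundary, $d=2$ | $(1,2)$ | 1 | 2 | 3 | 3 | 4 | 5 | 5 | 6 | $2/3$ |
| distributed, $d=2$ | $(2,2)$ | 1 | 2 | 2 | 3 | 4 | 4 | 5 | 6 | $\sqrt{2/5}$ |
| boundary, $d=3$ | $(2,3)$ | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 6 | $\sqrt{1/2}$ |
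| distributed, $d=3$ | $(3,3)$ | 1 | 2 | 2 | 3 | | | | | $\sqrt[3]{3/10}$ |

The distributed cases cover the Stokes problem of [11, §6.2] with the box replaced by a ball. At such points, cubic controls have the same order as quadratic ones, and Falk's exponent $(\ell+1)/2$ is sharp for them. For large degrees, Theorem 2.2(a) exceeds that exponent by a fixed factor.

The last row also shows that the exact count of Lemma 5.2 does not extend to three variables. For $n=m=\ell=3$ we have $\Delta(3,5)=5>0$, and yet the order is $2$.
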